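# Filtering With Discrete Observations and Degenerate Noise: Gevrey Thresholds for Particle Approximation and Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth uniformly elliptic diffusion is observed at integer times through an Itô process whose coefficients depend on time and on the signal, are of Gevrey order $s$, and may degenerate. The observed increments are assumed to have bounded densities. The mean error of the kernel particle filter with $N$ particles is then polynomially small if $s<2$. If $2<s<4$ it is $O(\exp(-(\log N)^\kappa))$ for every $\kappa<2-s/2$, and in the worst case no tuning of this filter gives an exponent above $2-s/2$. If $s>4$, no algorithm using finitely many values of the coefficients has a small worst-case error, and there is a model with computable coefficients whose filter is not computable.

## 1 Introduction

Let $X$ be a $d$-dimensional "signal" and $Y$ a $q$-dimensional "observation", given by

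$$dX_t=a_0(X_t)\,dt+b_0(X_t)\,dW_t,\qquad dY_t=a(t,X_t)\,dt+b(t,X_t)\,dW'_t,\qquad Y_0=0, \tag{1.1}$$

where $X_0$ and the Wiener processes $W$ and $W'$ are independent. The process $Y$ is recorded at **integer times** only. We wish to compute the filter

$$\widehat\eta_nf=\mathbb E(f(X_n)\mid Y_1,\dots,Y_n).$$

The likelihood is not available in this problem. The interacting particle system (**IPS**) of (Del Moral, Jacod and Protter 2001) and (Del Moral and Jacod 2001) therefore simulates the observations as well, and compares them with the data through a kernel. The second paper sets up this method under one structural hypothesis, called Case B: each new observation has a bounded conditional density. With $N$ particles it obtains the rate $N^{-2/(4+q)}$, provided the density is also smooth. For diffusions, smoothness is deduced from uniform ellipticity of both noises.

Ellipticity of the observation noise fails when one observes time integrals of the signal, or when a volatility can vanish. The IPS still makes sense in these situations, and so does Bayes' formula. This leads to our question: *if the coefficients are smooth and the observations have a bounded density, can the filter be computed, and how fast?*

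We suppose that $X$ is smooth and uniformly elliptic, and impose no rank or bracket condition on $a$ and $b$. The answer then depends on the Gevrey order $s$ of $a$ and $b$, that is, on the growth $(l!)^s$ of their derivatives of order $l$. Errors are averaged over the observations, at a fixed time $n$ and for bounded Lipschitz test functions.

- **The case $s<2$.** The IPS converges at a polynomial rate (Theorem 4.2).

- **The case $2<s<4$.** Its error is $O(\exp(-(\log N)^\kappa))$ for every $\kappa<2-s/2$ (Theorem 4.2). In the worst case over the models, the exponent $2-s/2$ cannot be increased by any choice of bandwidth and time step (Theorem 5.3).

- **The case $s>4$.** Every algorithm based on finitely many values of the coefficients has a worst-case error bounded away from $0$. There are single models on which the IPS is as slow as one wishes. There is also a model with computable coefficients whose filter no program can compute (Theorem 5.4).

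The lower bounds use one scalar observation of a planar Brownian motion.

The upper bounds rest on a quantitative Sard theorem for the map from the noise to $Y_1$ (Theorem 3.5). It implies that, for $s<4$, the variable $Y_1$ has a density *if and only if* the Malliavin matrix of $(X_1,Y_1)$ is a.s. invertible. This converse of the criterion of (Bouleau and Hirsch 1991) is false for every $s>4$.

Here is the reason for the numbers $2$ and $4$. A variable can have a density without moving under small changes of the noise, because its binary digits may record discrete features of the path. A Gevrey coefficient of size $2^{-k}$ needs a time $\rho\approx k^{1-s}$ to be switched on and off. If $k$ digits are written in unit time, each is read from a displacement of order $k^{-1/2}$. The motion of the signal during the reading spoils it with probability about $(k\rho)^{1/2}$. Hence all $k$ digits are intact with probability about

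$$\exp(-k^{3/2}\rho^{1/2})=\exp(-k^{2-s/2}).$$

Section 5 builds such a device, and Section 3 proves that no model does essentially better.

Later simulation methods for exact or nearly exact observations include (Del Moral and Murray 2015), (Bierkens, van der Meulen and Schauer 2020), (Zhumekenov et al. 2026) and (Blanchet, Jin and Liu 2026). Smooth densities for some infinitely degenerate equations are obtained in (Bell and Mohammed 1995), under conditions on the degeneracy set. We know of no earlier rate derived from boundedness of the density alone. The converse of the Bouleau–Hirsch criterion is known for finite sums of Wiener chaoses, see (Nourdin, Nualart and Poly 2013). The idea of measuring near-critical values is due to (Yomdin 1983).

On the negative side, (Ackerman, Freer and Roy 2019) showed that conditioning is not computable for general computable random variables. We borrow from them and from (Myhill 1971) the idea of hiding the halting problem in fast oscillations. From (Kupka 1965) we borrow the use of binary expansions to defeat Sard's theorem. Slow approximation of stochastic differential equations was found in (Hairer, Hutzenthaler and Jentzen 2015) and (Jentzen, Müller-Gronbach and Yaroslavtseva 2016), for coefficients with unbounded derivatives. In our examples every derivative is bounded and the Euler scheme has its usual order, so the whole difficulty comes from conditioning.

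Section 2 contains the assumptions and some classical tools. The Sard theorem is proved in Section 3 and applied to the IPS in Section 4. The lower bounds occupy Section 5.

Three restrictions should be kept in mind. The upper bounds use the fact that $a$ and $b$ do not depend on $Y$, and the examples use their dependence on time. The lower bound for $2<s\le4$ concerns a class of estimators containing the IPS, rather than all algorithms. Finally, we do not decide whether the rate is polynomial at $s=2$, or whether some rate remains at $s=4$.

## 2 Discretely observed diffusions: general facts

**1)** We use the following assumptions, where $s\ge1$.

**Assumption X:** The functions $a_0$, $b_0$ and all their derivatives are bounded, and $b_0b_0^*$ is uniformly non-degenerate.

**Assumption G$(s,R)$:** For every multi-index $\nu$ in the variables $(t,x)\in\mathbb R\times\mathbb R^d$,

$$|\partial^\nu a|+|\partial^\nu b|\le R^{|\nu|+1}(|\nu|!)^s .$$

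**Assumption B$(K)$:** For all $n\ge1$ and all $x$, the law of $Z_n=Y_n-Y_{n-1}$ given $X_{n-1}=x$ has a density bounded by $K$.

The last assumption follows from the hypothesis of Case B. The letters $c$, $C$ denote positive constants which may change from line to line. They depend on $a$ and $b$ only through $s$, $R$, $K$, and never on the starting point of $X$.

For $s<4$ we write $\Phi(h)\lesssim\omega_s(h)$ when, as $h\to0$,

$$\begin{cases}\Phi(h)=O(h^\kappa)\ \text{ for some }\kappa>0&\text{if }s<2,\\ \Phi(h)=O\big(\exp(-(\log 1/h)^\kappa)\big)\ \text{ for every }\kappa<2-s/2&\text{if }2\le s<4.\end{cases} \tag{2.1}$$

This property is preserved when $h$ is replaced by a positive power of $h$, and when such a power is added to $\Phi$.

**2)** Let $z_p$ be the observed value of $Z_p$. Under B$(K)$, the measure $\mathbb E(f(X_n);(Z_1,\dots,Z_n)\in dz)$ has a density $\widehat\gamma_n(f)$ for bounded $f$, and $\widehat\eta_nf=\widehat\gamma_n(f)/\widehat\gamma_n(1)$.

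Let $\theta_\alpha$ be the centered Gaussian density on $\mathbb R^q$ with covariance $\alpha^2I$. The IPS with parameters $(N,\alpha,m)$ starts with $\widehat\eta^N_0$ equal to the law of $X_0$. At step $n$ it draws $N$ independent points from $\widehat\eta^N_{n-1}$. From each of them it runs the Euler scheme for (1.1) over $[n-1,n]$, with step $1/m$. This gives approximations $(\xi_n^i,\zeta_n^i)$ of $(X_n,Z_n)$, and one sets

$$\widehat\eta_n^Nf=\frac{\sum_if(\xi_n^i)\,\theta_\alpha(\zeta_n^i-z_n)}{\sum_i\theta_\alpha(\zeta_n^i-z_n)}. \tag{2.2}$$

This is the scheme of (Del Moral and Jacod 2001, Sections 4 and 5.2) with a Gaussian kernel.

**3)** We need four classical facts. See (Sheu 1991) and (Nualart 2006) for F1, (Nualart 2006, Lemma 2.3.2) for F2, (Brudnyi and Ganzburg 1973) for F3, and (Pisier 1986) and (Nualart 2006) for F4.

**F1.** Assume X, and let $X_0=x$ and $t\le1$. The transition density satisfies $p_t(x,x')\ge c_Lt^{-d/2}$ for $|x-x'|\le L\sqrt t$, and $\int|\nabla_xp_t(x,x')|dx'\le Ct^{-1/2}$. Moreover

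$$\mathbb P\big(\sup_{r\le t}|X_r-x|>u\sqrt t\big)\le Ce^{-cu^2}.$$

If $J$ is the Jacobian of the flow, the Malliavin derivative is $D_rX_t=J_tJ_r^{-1}b_0(X_r)$, and $\sup_{r\le t}|J_r^{\pm1}-I|$ is $O(\sqrt t)$ in every $L^p$.

**F2** (Norris' lemma). Let $U$ be an Itô process on $[0,1]$ with deterministic initial value, drift $u$ and diffusion coefficient $u'$. Suppose that $u$ is also such a process, and that the suprema of $u$, $u'$ and of the two coefficients of $u$ have all moments. Then for every $p$,

$$\mathbb P\Big(\int_0^1U_t^2dt\le\varepsilon^{10},\ \int_0^1(u_t^2+|u'_t|^2)dt\ge\varepsilon\Big)\le C_p\varepsilon^p,$$

where $C_p$ depends only on $p$ and on these moments.

**F3** (Remez inequality). If $P$ is a polynomial of degree at most $l$ and $Q$ is a cube in $\mathbb R^d$, then $|P|\ge C^{-l}\sup_Q|P|$ on at least half of $Q$. The constant depends only on $d$.

**F4.** A Wiener functional $F\in\mathbb D^{1,2}$ satisfies $\mathbb E|F-\mathbb EF|\le\frac\pi2\,\mathbb E\|DF\|$. Moreover $DF=0$ a.s. on any given level set of $F$.

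## 3 A Sard theorem for the observation

In this section we assume X and G$(s,R)$ with $s<4$, but not B$(K)$. We take $X_0=x$, and denote by $\lambda$ the least eigenvalue of the Malliavin matrix $\mathcal M$ of $(X_1,Y_1)$.

### 3.1 Flatness near the path

**1)** We first show that a small $\lambda$ forces some projection of the coefficients to degenerate along the path.

**Lemma 3.1** *For small $\varepsilon$ there is a deterministic set of at most $\varepsilon^{-C}$ vectors $v\in\mathbb R^q$, with $1/2\le|v|\le1$, having the following property. Outside an event of probability at most $C\varepsilon$, if $\lambda\le\varepsilon$ then one of these vectors satisfies*

$$\sup_{t\le1}\Big(|\nabla_x(v\cdot a)(t,X_t)|+|v^*b(t,X_t)|\Big)\le\varepsilon^{1/200}. \tag{3.1}$$

**Proof:** Call an event negligible if its probability is $O(\varepsilon^p)$ for every $p$. Define a matrix process $U$ by

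$$U_tv=\int_0^tJ_r^*\nabla_x(v\cdot a)(r,X_r)\,dr+\int_0^tJ_r^*\nabla_x(v^*b)(r,X_r)\,dW'_r .$$

The quadratic form of $\mathcal M$ at $(u,v)\in\mathbb R^d\times\mathbb R^q$ equals

$$\int_0^1|v^*b(t,X_t)|^2dt+\int_0^1\big|b_0(X_t)^*(J_t^{-1})^*(w-U_tv)\big|^2dt,\qquad w=J_1^*u+U_1v. \tag{3.2}$$

For any $c>0$, the suprema of $|J|$, $|J^{-1}|$, $|U|$ and the $1/3$-Hölder seminorm of $X$ are below $\varepsilon^{-c}$ outside a negligible event. We may therefore normalize $(w,v)$ instead of $(u,v)$, and then move it to a fixed $\varepsilon$-net of the unit sphere. If $\lambda\le\varepsilon$, some point of this net satisfies

$$\int_0^1|v^*b(t,X_t)|^2dt+\int_0^1|w-U_tv|^2dt\le\varepsilon^{1/2}.$$

Apply F2 to each coordinate of $w-Uv$, for each point of the net. Outside a negligible event, the two integrands defining $Uv$ then have squared $L^2[0,1]$ norm at most $C\varepsilon^{1/20}$. By the exponential martingale inequality we may also suppose that $\sup_t|U_tv|\le\varepsilon^{1/100}$. Thus $w$ is small and $|v|\ge1/2$.

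Both functions in (3.1) now have squared $L^2$ norm at most $\varepsilon^{1/30}$. A function $G$ on $[0,1]$ with $1/3$-Hölder norm at most $H$ satisfies $\sup|G|^5\le CH^3\int G^2$. This gives (3.1). ∎

**2)** Next we pass from the path to a tube around it. Fix a small $\beta\in(0,1/2)$ and let $k$ be a large integer. Let $\rho$ be the largest power of $1/2$ below $k^{1-s-2\beta}$, and put

$$\rho'=\rho^2k^{-4},\qquad\delta=k^{-\beta k}.$$

**Lemma 3.2** *There is a constant $A$ with the following property. Let $G$ be a component of $\nabla_x(v\cdot a)$ or of $v^*b$, where $|v|\le1$, and let $0\le t_0\le1-\rho'$. Then*

$$\mathbb P\Big(\max_{|\nu|\le k}|\partial^\nu G(t_0,X_{t_0})|>k^{-k},\quad\sup_{t\le1}|G(t,X_t)|\le k^{-Ak}\Big)\le Ce^{-ck^3}.$$

**Proof:** Condition on $X_{t_0}=x_0$, and suppose that the first inequality holds. Let $r=k^{-B}$, where $B$ is large enough that $r^2\le\rho'$. The constants $C$ in this proof do not depend on $B$.

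Let $P(u,w)$ be the Taylor polynomial of degree $3k$ of $G$ at $(t_0,x_0)$, evaluated at $(t_0+r^2u,\,x_0+rw)$. One of its coefficients is at least $k^{-2k}r^{2k}$ in modulus. For $0\le u\le1$ and $|w|\le2k^2$, Assumption G bounds the Taylor remainder by $k^{Ck}r^{3k}$.

Put $u_i=i/k^3$ for $0\le i\le k^3$. The large coefficient belongs to a polynomial in $u$ which multiplies one monomial in $w$. By Lagrange interpolation, this polynomial is at least $k^{-Ck}r^{2k}$ in modulus at all but at most $3k$ of the $u_i$. Call the remaining indices good.

Let $i\ge1$ be good, and let $Q$ be a cube of side $k^{-3/2}$ whose center has norm at most $k^2$. Interpolation in each coordinate of $w$ gives $\sup_Q|P(u_i,\cdot)|\ge k^{-Ck}r^{2k}$. By F3, a bound of the same form holds on half of $Q$. We now choose $B$ so large that the Taylor remainder is less than half of this bound. Then $|G|>k^{-Ak}$ at the corresponding points, for a suitable $A$.

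Let $w_i=(X_{t_0+r^2u_i}-x_0)/r$, and center $Q$ at $w_{i-1}$. By F1, if $|w_{i-1}|\le k^2$, then $w_i$ falls in the above half of $Q$ with conditional probability at least $c$. The probability in the statement is thus at most

$$(1-c)^{k^3-3k}+\mathbb P(\max_i|w_i|>k^2)\le Ce^{-ck^3}.\qquad∎$$

**3)** Set $\varepsilon_k=k^{-200Ak}$ and $\delta_1=k^5\delta$. Write $x_i=X_{i\rho}$, and let $[x']$ be the rounding of $x'$ to the lattice $\rho\mathbb Z^d$. For a unit vector $v$ put

$$\varphi_i(x')=\int_{i\rho}^{(i+1)\rho}v\cdot a(t,x')\,dt\quad(0\le i<1/\rho),\qquad\varphi_{1/\rho}=0,\qquad\Sigma_v=\sum_i\varphi_i(x_i).$$

Let $\mathcal K_v$ be the event that, for all $i\le1/\rho$,

$$|x_i-x|\le k^2,\qquad|\varphi_i([x_i])-\varphi_i(x_i)|\le\delta_1,\qquad|\varphi_i(x_{i+1})-\varphi_i(x_i)|\le\delta_1 . \tag{3.3}$$

**Proposition 3.3** *There is a deterministic set $\mathcal U$ of at most $k^C$ unit vectors with the following property. Outside an event of probability at most $C\varepsilon_k$, if $\lambda\le\varepsilon_k$ then for some $v\in\mathcal U$ the event $\mathcal K_v$ occurs and $|v\cdot Y_1-\Sigma_v|\le k^3\delta_1$.*

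**Proof:** By F1 we may suppose that $X$ stays within $k^2$ of $x$, and oscillates by at most $\rho$ between consecutive multiples of $\rho'$. Apply Lemma 3.2 at all these multiples, for all the vectors of Lemma 3.1 with $\varepsilon=\varepsilon_k$. The total exceptional probability is at most $C\varepsilon_k$.

On $\{\lambda\le\varepsilon_k\}$ we obtain a vector $v_0$, with $|v_0|\ge1/2$, for which the derivatives of order at most $k$ of $\nabla_x(v_0\cdot a)$ and $v_0^*b$ are at most $k^{-k}$ at these points of the path. At distance $C\rho$ from such a point, the Taylor remainder of order $k$ is at most $C(Ck^{s-1}\rho)^{k+1}\le\delta$.

Consider the closed cells of the lattice $\rho\mathbb Z^{1+d}$. Call a cell *visited* if it meets the graph of $X$ over $[0,1]$, or touches a cell which does. We have shown that

$$|\nabla_x(v\cdot a)|+|v^*b|\le C\delta\quad\text{on all visited cells}, \tag{3.4}$$

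with $v=v_0$.

We now reduce the number of possible directions. Every compact subset of $\mathbb R^q$ contains at most $q$ vectors of which all its elements are combinations with coefficients in $[-1,1]$. Indeed, it suffices to choose in it a basis of its span with maximal volume.

For each of the at most $k^C$ cells which can be visited, make such a choice in the set of values taken there by the vectors $\partial_{x_l}a$ and by the columns of $b$. These choices are deterministic. Make a second choice, say $b_1,\dots,b_l$, among the vectors thus attached to the visited cells. Let $v$ be a unit vector minimizing $\max_j|b_j\cdot v|$, selected as a function of $(b_1,\dots,b_l)$. Comparison with $v_0/|v_0|$ shows that $v$ satisfies (3.4), with another constant. There are at most $k^C$ possible values of $v$, and they form $\mathcal U$.

Let $t,t'\in[i\rho,(i+1)\rho]$. Join $x_i$ to $X_{t'}$ by the polygon through the values of $X$ at the multiples of $\rho'$. Its length is at most $k^4$, and at time $t$ it lies in visited cells. Hence

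$$|v\cdot a(t,X_{t'})-v\cdot a(t,x_i)|\le Ck^4\delta .$$

Together with (3.4), this gives (3.3) and $|\int_0^1v\cdot a(t,X_t)dt-\Sigma_v|\le\delta_1$.

Finally, given $X$, the variable $\int_0^1v^*b\,dW'$ is centered Gaussian with variance at most $\delta_1^2$. It exceeds $k^2\delta_1$ in modulus with probability at most $2e^{-k^4/2}$. ∎

### 3.2 Counting the critical values

On $\mathcal K_v$ the sum $\Sigma_v$ is almost determined by the rounded points $[x_i]$. There are about $k^{s-1}$ of these, which is too many when $s\ge2$. We will show that most of them need not be known.

**Proposition 3.4** *Let $v$ be a unit vector, and suppose that $s+2\beta<2$ if $s<2$. For large $k$ there is a deterministic set $\mathcal V_v$ of at most $e^k$ real numbers such that*

$$\mathbb P\big(\mathcal K_v,\ \operatorname{dist}(\Sigma_v,\mathcal V_v)>k^C\delta_1\big)\le\begin{cases}0&\text{if }s<2,\\ k\exp(-ck^{2-s/2-5\beta/2})&\text{if }2\le s<4.\end{cases}$$

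**Proof:** If $s<2$, take all the values which $\sum_i\varphi_i([x_i])$ can have on $\mathcal K_v$. Their number is at most $k^{C/\rho}\le e^k$.

Suppose now that $s\ge2$. Let $\tau$ be the largest power of $1/2$ below $k^{\beta-1}$, so that $\rho\le\tau$. The term $\varphi_0(x_0)$ is a constant, and we deal with the indices $1\le i\le1/\rho$.

a) *Exposed indices.* Consider the closed cubes of the lattice $\sqrt\rho\,\mathbb Z^d$ which meet the ball of center $x$ and radius $k^2$. Such a cube $Q$ is called *calm at index $i$* if there is a number $v_Q$ such that $|\varphi_i-v_Q|\le\delta_1$ on the concentric cube of triple side, except on a set of volume at most $|Q|/3$. Fix such a number for each calm cube.

If two calm cubes touch, their good sets intersect, so their numbers differ by at most $2\delta_1$. Thus the numbers vary by at most $k^C\delta_1$ on each connected component of the union of the calm cubes. Distinct components are at distance at least $\sqrt\rho$.

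The index $i$ is called *exposed* unless $x_i$ lies in a calm cube $Q$ and $|\varphi_i(x_i)-v_Q|\le2\delta_1$. Suppose that $i$ is exposed and that $|x_i-x|\le k^2$. Then $|\varphi_i-\varphi_i(x_i)|>\delta_1$ on a set of volume at least $\rho^{d/2}/3$, within distance $C\sqrt\rho$ of $x_i$. By F1, the last condition of (3.3) fails at this index with conditional probability at least $c$. So the total number $M$ of exposed indices satisfies

$$\mathbb P(\mathcal K_v,\ M\ge l)\le(1-c)^l .\tag{3.5}$$

b) *Forecasting a block.* A *block* is a set $I=\{i_0+1,\dots,i_0+2^l\}$, where $2^l$ divides $i_0$ and $2^l\rho\le\tau$. In this step all probabilities are conditional on $x_{i_0}$.

Let $\mathcal N$ be the event that some $x_i$, $i\in I$, lies in no cube which is calm at index $i$. Outside $\mathcal N$, the sequence of components containing the $x_i$, $i\in I$, is called the *itinerary* of the block.

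Divide the itineraries into two classes $\mathcal C$ and $\mathcal C'$. Give $(\mathbb R^d)^I$ the norm $\max_i|x'_i|$. Let $\Delta$ be the distance from $(x_i)_{i\in I}$ to the set of sequences with itinerary in $\mathcal C$, and put $F=(1-\Delta/\sqrt\rho)^+$. Then $F=1$ on $\mathcal C$ and $F=0$ on $\mathcal C'$. The chain rule and F4 give

$$\|DF\|\le\rho^{-1/2}\,1_{\mathcal N}\,\max_{i\in I}\|Dx_i\| ,$$

where $D$ acts on the noise after time $i_0\rho$. By F1 the maximum has bounded moments, and it is at most $C\sqrt\tau$ outside an event of probability $O(\tau^p)$ for every $p$. Using F4 again, we get

$$\min(\mathbb P(\mathcal C),\mathbb P(\mathcal C'))\le\mathbb E|F-\mathbb EF|\le C\sqrt{\tau/\rho}\ \mathbb P(\mathcal N)+\rho^2. \tag{3.6}$$

For $x'\in\rho\mathbb Z^d$, the *forecast* from $x'$ is the itinerary, if there is one, which has probability at least $3/4$ from some starting point with rounding $x'$. It is unique: by F1, the laws of $(x_i)_{i\in I}$ from two such points differ by at most $C\sqrt\rho$ in total variation.

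The block *fails* if it contains an exposed index, or if its itinerary is not the forecast from $[x_{i_0}]$. We claim that

$$\mathbb P(I\text{ fails})\le\Lambda\,\mathbb P(I\text{ contains an exposed index})+\rho^2,\qquad\Lambda=C\sqrt{\tau/\rho}\ge1. \tag{3.7}$$

If one itinerary has probability at least $3/4$, it is the forecast, and we apply (3.6) with $\mathcal C$ reduced to it. Otherwise, either $\mathbb P(\mathcal N)\ge1/8$, or the itineraries can be divided into two classes of probability at least $1/8$ each. In both cases $\Lambda\mathbb P(\mathcal N)\ge1$ for a suitable $C$. This proves (3.7), since $\mathcal N$ implies that some index is exposed.

c) *Few blocks fail.* Put $u=1/(4\Lambda)$. Let $1_F$ and $1_E$ be the indicators of the events on the left and on the right of (3.7). Given the past,

$$\mathbb E\,e^{u1_F-1_E}\le1-\tfrac12\mathbb E1_E+2u\,\mathbb E1_F\le1+\rho^2 .$$

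If $N_l$ is the number of failed blocks of length $2^l$, it follows that $\mathbb E\,e^{uN_l-M}\le e$. We apply this when $M\le u/(2\tau)$, and (3.5) otherwise. This yields

$$\mathbb P(\mathcal K_v,\ N_l>1/\tau)\le C\exp(-c\rho^{1/2}\tau^{-3/2})\le C\exp(-ck^{2-s/2-5\beta/2}).$$

There are at most $C\log k$ values of $l$.

d) *Counting.* Suppose that $\mathcal K_v$ occurs and that $N_l\le1/\tau$ for every $l$. Start with the $1/\tau$ longest blocks, and repeatedly cut each failed block in two. We end with at most $C\tau^{-1}\log k$ pieces. Each is either a block which does not fail or a single failed index.

For a block which does not fail, its location and $[x_{i_0}]$ determine the itinerary. Since no index is exposed, they determine $\sum_{i\in I}\varphi_i(x_i)$ within $k^C\delta_1$. For a failed index, $[x_i]$ determines $\varphi_i(x_i)$ within $\delta_1$.

Each piece has at most $k^C$ descriptions. So the number of resulting approximations of $\Sigma_v$ is at most $\exp(C\tau^{-1}\log^2k)\le e^k$. ∎

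**Theorem 3.5** *Assume X and G$(s,R)$ with $s<4$, and let $X_0=x$.*

a) *For small $\varepsilon$ there are Borel sets $S_\varepsilon\subset\mathbb R^q$, of Lebesgue measure at most $\varepsilon^c$, such that*

$$\mathbb P(\lambda\le\varepsilon,\ Y_1\notin S_\varepsilon)\lesssim\omega_s(\varepsilon),$$

*uniformly in $x$. When $s\ge2$, the sets and the constant $c$ may depend on the exponent $\kappa$ in (2.1).*

b) *The variable $Y_1$ has a density if and only if $\lambda>0$ a.s.*

**Proof:** a) Let $k$ be the largest integer with $\varepsilon_k\ge\varepsilon$, so that $\log(1/\varepsilon)$ is of order $k\log k$. Set

$$S_\varepsilon=\big\{y:\ |y|\le k^2,\ \operatorname{dist}(v\cdot y,\mathcal V_v)\le\sqrt\delta\ \text{ for some }v\in\mathcal U\big\}.$$

Its measure is at most $k^Ce^k\sqrt\delta\le\varepsilon^c$. Since $a$ and $b$ are bounded, $\mathbb P(|Y_1|>k^2)\le Ce^{-ck^4}$. By Proposition 3.3, the probability in the statement is at most $C\varepsilon_k$ plus $k^C$ times the bound of Proposition 3.4. It remains to take $\beta$ small enough.

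b) If $Y_1$ has a density, then $\mathbb P(Y_1\in S_\varepsilon)\to0$, and a) gives $\mathbb P(\lambda=0)=0$. The converse is the Bouleau–Hirsch criterion: a random vector in $\mathbb D^{1,2}$ with a.s. invertible Malliavin matrix has a density. ∎

## 4 The interacting particle system when $s<4$

**1)** Theorem 3.5 shows that a bounded density automatically has some regularity. This takes the place of Hypothesis R of (Del Moral and Jacod 2001).

**Proposition 4.1** *Assume X, G$(s,R)$ and B$(K)$, with $s<4$. Conditionally on $X_{n-1}=x$, and uniformly in $n$ and $x$,*

$$\big\|\mathcal L\mathrm{aw}(X_n,Z_n+h)-\mathcal L\mathrm{aw}(X_n,Z_n)\big\|_{\rm tv}\lesssim\omega_s(|h|).$$

**Proof:** The assumptions are invariant under integer time shifts, so let $n=1$. By B$(K)$ we have $\mathbb P(Y_1\in S_\varepsilon)\le K\varepsilon^c$. Since $\det\mathcal M\ge\lambda^{d+q}$, Theorem 3.5 gives $\mathbb P(\det\mathcal M\le2\varepsilon)\lesssim\omega_s(\varepsilon)$.

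Let $\Theta$ be a smooth function of $\det\mathcal M/\varepsilon$ with values in $[0,1]$, equal to $0$ when $\det\mathcal M\le\varepsilon$ and to $1$ when $\det\mathcal M\ge2\varepsilon$. All Malliavin derivatives of $(X_1,Y_1)$ have bounded moments. Hence $\Theta\mathcal M^{-1}$ and its first derivative are $O(\varepsilon^{-2})$ in every $L^p$. Integration by parts gives, for smooth compactly supported $F$,

$$|\mathbb E(\Theta\,\nabla_yF(X_1,Y_1))|\le C\varepsilon^{-2}\|F\|_\infty .$$

The distance in the statement is therefore at most $C|h|\varepsilon^{-2}+2\,\mathbb P(\det\mathcal M\le2\varepsilon)$. Take $\varepsilon=|h|^{1/3}$. ∎

**2)** We can now estimate the error of (2.2). The expectation below is taken over both the observations and the simulation.

**Theorem 4.2** *Assume X, G$(s,R)$ and B$(K)$, with $s<4$. Run the IPS with $m=N$ and $\alpha=N^{-1/(2q+2)}$. For each $n$, uniformly over the initial law and over the $1$-Lipschitz functions $f$ with $|f|\le1$:*

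a) *if $s<2$, there is $\kappa>0$ such that $\mathbb E|\widehat\eta^N_nf-\widehat\eta_nf|\le C_nN^{-\kappa}$;*

b) *if $2\le s<4$, then $\mathbb E|\widehat\eta^N_nf-\widehat\eta_nf|\le C_{n,\kappa}\exp(-(\log N)^\kappa)$ for every $\kappa<2-s/2$.*

**Proof:** For $z=(z_1,\dots,z_n)$, put

$$\widehat\gamma_n^{\alpha}(f)=\mathbb E\Big(f(X_n)\prod_{p\le n}\theta_\alpha(Z_p-z_p)\Big),\qquad\widehat\gamma^N_n(f)=\widehat\eta_n^Nf\ \prod_{p\le n}\frac1N\sum_i\theta_\alpha(\zeta_p^i-z_p).$$

Let $\widehat\gamma_n^{\alpha,m}$ be the analogue of $\widehat\gamma_n^\alpha$ for the Euler scheme.

The function $\widehat\gamma_n^\alpha(f)$ corresponds to adding an independent Gaussian noise of size $\alpha$ to each increment. We change the $n$ transition kernels one at a time and use Proposition 4.1. This gives

$$\int|\widehat\gamma_n^\alpha(f)-\widehat\gamma_n(f)|\,dz\lesssim\omega_s(\alpha). \tag{4.1}$$

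The strong error of the Euler scheme is $O(m^{-1/2})$, and $\int|\nabla\theta_\alpha|\le C/\alpha$. Hence

$$\int|\widehat\gamma_n^{\alpha,m}(f)-\widehat\gamma^\alpha_n(f)|\,dz\le C_nm^{-1/2}\alpha^{-1}\le C_nN^{-1/4}. \tag{4.2}$$

For the sampling error we fix $z$ and follow the martingale argument of (Del Moral and Jacod 2001). Let $L_p\varphi(x)$ be the mean of $\varphi(\xi_p^i)\theta_\alpha(\zeta_p^i-z_p)$ for a particle started at $x$. By B$(K)$,

$$L_p1\le K+Cm^{-1/2}\alpha^{-q-1}\le C .$$

Given the past, $\widehat\gamma_p^N(\varphi)$ therefore has mean $\widehat\gamma^N_{p-1}(L_p\varphi)$ and variance at most

$$C\,\widehat\gamma^N_{p-1}(1)^2\,\|\varphi\|_\infty^2/(N\alpha^q).$$

Since $N\alpha^q\ge\sqrt N$, induction on $p$ gives, uniformly in $z$,

$$\mathbb E|\widehat\gamma_n^N(f)-\widehat\gamma_n^{\alpha,m}(f)|\le C_nN^{-1/4}. \tag{4.3}$$

Finally,

$$\widehat\gamma_n(1)\,|\widehat\eta^N_nf-\widehat\eta_nf|\le|\widehat\gamma^N_n(f)-\widehat\gamma_n(f)|+|\widehat\gamma^N_n(1)-\widehat\gamma_n(1)| .$$

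Integrate this over $|z|\le\log N$, using (4.1), (4.2) and (4.3). The remaining observations have probability at most $C_ne^{-c_n(\log N)^2}$. ∎

## 5 Observations which store digits

Throughout this section $s>2$, $q=1$, and $X=(X^1,X^2)$ is a standard planar Brownian motion.

### 5.1 The models

**1)** Choose rational numbers $\beta>0$ and $r$ with $1+2\beta<r<s-1$. For $j\ge j_0$, where $j_0$ is large, put

$$\rho_j=j^{-r},\qquad n_j=\lceil j^{1/2+\beta}\rceil,\qquad w_j=n_j\sqrt{\rho_j}.$$

Note that $w_j\to0$. Starting at time $1/4$, place consecutive intervals of lengths $j^{-1-\beta}$, $j\ge j_0$. They fit into $[1/4,1/2]$. The $j$-th *window* $[t_j-3\rho_j,t_j+3\rho_j]$ is the final part of the $j$-th interval, and takes up less than half of it.

Fix three nonnegative computable functions of Gevrey order $s-r>1$:

- $\psi$ is supported by $[-1,1]$ and has integral $1$;
- $\chi\le1$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$;
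- $\phi\le1$ is even, equals $1$ on $[-2,2]$, and is supported by $[-3,3]$.

A model is specified by *biases* $\varepsilon_j\in[0,1/2]$ such that

$$\sum_{j:\,\varepsilon_j>0}(\varepsilon_j+w_j)\le1. \tag{5.1}$$

With $F_j(x)=\sin(n_jx^1)+\varepsilon_j\sin x^2$, its coefficients for $t\in[0,1]$ are

$$\left.\begin{aligned}a(t,x)&=\sum_j\frac{2^{-j}}{\rho_j}\,\psi\Big(\frac{t-t_j}{\rho_j}\Big)\,\chi\Big(\frac{F_j(x)}{w_j}\Big),\\ b(t,x)&=\sum_j2^{-j/2}\,\phi\Big(\frac{t-t_j}{\rho_j}\Big)\,\phi\Big(\frac{F_j(x)}{w_j}\Big).\end{aligned}\right\} \tag{5.2}$$

We extend them with period $1$ in $t$. Then

$$Y_1=\sum_j\big(2^{-j}D_j+\sqrt{V_j}\,G_j\big),$$

where $D_j\in[0,1]$ and $V_j\in[0,2^{-j}]$ are functions of $X$ on the $j$-th window. The $G_j$ are i.i.d. standard Gaussian variables, independent of $X$.

**2)** We distinguish three behaviors of a window.

- It is *digital* if $|F_j(X_t)|>w_j$ whenever $|t-t_j|\le\rho_j$. Then $D_j\in\{0,1\}$.
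- It is *clean* if $|F_j(X_t)|>3w_j$ on the whole window. Then it is digital and $V_j=0$.
- It is *blurred* if it is not digital.

Let $H_j$ be the $1/3$-Hölder seminorm of $X$ on the window. In a blurred window, $b=2^{-j/2}$ during a time at least $\min(\rho_j,(\sqrt{\rho_j}/2H_j)^3)$, because $|\nabla F_j|\le2n_j$. Therefore

$$V_j\ge c\,2^{-j}\rho_j^{3/2}(1+H_j)^{-3}\quad\text{if the window is blurred.} \tag{5.3}$$

Let $U_j$ be the value of $n_jX^1$ modulo $2\pi$ at the start of the window. Given the past up to the end of the preceding window, its density with respect to the uniform law is $1+O(e^{-j^\beta/4})$. The pair $(D_j,V_j)$ depends only on $U_j$, on the increments of $X^1$ inside the window, and on $X^2$.

To *idealize* a family of windows means to replace their $U_j$ by independent uniform variables. Idealizing all windows changes the joint law of the variables just listed by a bounded factor. Idealizing those of index at least $j$ changes it by a factor $1+O(w_j)$.

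For $|u|\le1/2$ we have $\mathbb P(|\sin U_j+u|\le h)\le Ch$. The oscillation of $n_jX^1$ on the window has mean at most $Cw_j$. So, given the past up to the end of the preceding window,

$$\mathbb P(\text{window }j\text{ is not clean})\le Cw_j,\qquad\mathbb P(\mathcal E_j^c)\le C(w_j+\varepsilon_j). \tag{5.4}$$

Here $\mathcal E_j$ is the event that $|\sin(n_jX^1_t)|>3w_j+\varepsilon_j$ on the whole window. On $\mathcal E_j$ the window is clean, and $D_j$ does not depend on $X^2$.

**Lemma 5.1** *These models satisfy G$(s,R)$ and B$(K)$, with $R$ and $K$ independent of the biases.*

**Proof:** In the variable $x/\sqrt{\rho_j}$, all derivatives of positive order of $F_j/w_j$ are bounded by $2$. Hence the derivatives of order $l$ of the $j$-th terms in (5.2) are bounded by

$$C^{l+1}(l!)^{s-r}\,2^{-j/2}j^{r(l+1)}.$$

Since $\sup_j2^{-j/4}j^{r(l+1)}\le C^{l+1}(l!)^r$, Assumption G holds.

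For B$(K)$ we take any starting point, idealize all windows, and condition on $X^2$. The terms of $Y_1$ are then independent. Let $B_j$ be the fair law on $\{0,2^{-j}\}$, and let $\nu_j$ be the law of the $j$-th term restricted to the event that the window is blurred. We write $|\cdot|$ for the total mass.

If $\varepsilon_j=0$, the shift $U_j\mapsto U_j+\pi$ preserves $V_j$ and the digital event, on which it changes $D_j$ into $1-D_j$. The law of the term is therefore $B_j*\mu_j+\nu_j$, with $|\mu_j|+|\nu_j|=1$.

If $\varepsilon_j>0$, this symmetry still holds on $\mathcal E_j$. On the rest of the digital event we use the fact that the Dirac masses at $0$ and $2^{-j}$ are dominated by $2B_j$. The law is then dominated by $B_j*\mu_j+\nu_j$, with $|\mu_j|+|\nu_j|\le1+C(w_j+\varepsilon_j)$.

By (5.1), the products $M_j=\prod_{i<j}|\mu_i|$ are bounded, and so is $\sum_jM_j|\nu_j|$.

The convolution of the $B_i$, $i<j$, has equal atoms of mass $2^{j_0-j}$ at spacing $2^{1-j}$. Its convolution with a Gaussian law of variance $V$ has a density bounded by $C(1+2^{-j}V^{-1/2})$. Let $I$ be an interval of length $2^{-l}$. Expand the convolution of the terms of index at most $l$ according to the first factor $\nu_j$ which occurs, if any. We get

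$$2^l\,\mathbb P(Y_1\in I\mid X^2)\le CM_{l+1}+C\sum_{j\le l}M_j\Big(|\nu_j|+2^{-j}\,\mathbb E\big(V_j^{-1/2};\text{ blurred}\mid X^2\big)\Big).$$

By (5.3), the expectation of the right side is bounded uniformly in $l$. ∎

**Remark:** The coefficients are $2\pi$-periodic in $x$, so the signal may be regarded as a Brownian motion on the torus. Conditioning it on its value at time $1$ multiplies its law on $[0,1/2]$ by a bounded density. Hence the models also belong to Case B exactly as it is defined in (Del Moral and Jacod 2001). The equations become homogeneous if time modulo $1$ is added to the signal.

### 5.2 The influence of a remote digit

From now on $X_0=0$, and

$$f(x)=\sin x^2,\qquad\widehat f(y)=\mathbb E(f(X_1)\mid Y_1=y).$$

An *estimator of size $N$* is a random function $g:\mathbb R\to[-1,1]$, independent of $(X,Y)$, whose total variation is at most $2N$. It may depend on the model in any way.

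The IPS at time $1$ is of this kind, whatever $\alpha$ and $m$ are, and also with exact simulation. Indeed, if $g(z_1)$ denotes (2.2), then $g(y)-u$ has the sign of a sum of $N$ real exponentials in $y$. Such a sum has fewer than $N$ zeros unless it vanishes identically. Integrating the number of zeros over $u\in[-1,1]$ bounds the total variation by $2N$.

**Lemma 5.2** *There are constants $c_1$, $C_1$, independent of $j_0$ and of the biases, with the following property. Suppose that $\varepsilon_j\ge C_1w_j$, and put*

$$\Delta_j=\sum_{i\ne j:\ \varepsilon_i>0}(\varepsilon_i+w_i),\qquad\ell_j=c_1\exp\Big(-C_1\sum_{i=j_0}^{3j}w_i\Big)-C_1\Delta_j .$$

a) *If $g:\mathbb R\to[-1,1]$ is $L$-Lipschitz, then $\mathbb E|g(Y_1)-\widehat f(Y_1)|\ge\varepsilon_j\ell_j-C(1+L)2^{-j}$.*

b) *If $g$ is an estimator of size $N$, then $\mathbb E|g(Y_1)-\widehat f(Y_1)|\ge\varepsilon_j\ell_j-CN2^{-j/2}$.*

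**Proof:** a) Let $u=\pi2^j$. The error is at least

$$-\mathbb E\big((f(X_1)-g(Y_1))\sin(uY_1)\big). \tag{5.5}$$

Given $X$, the variable $Y_1$ is Gaussian with mean $\mu=\sum_i2^{-i}D_i$ and variance $V=\sum_iV_i$. One integration by parts shows that

$$\big|\mathbb E\big((g(Y_1)-g(\mu))\sin(uY_1)\mid X\big)\big|\le2L/u .$$

Put $\mu_-=\sum_{i<j}2^{-i}D_i$. Up to $CL2^{-j}$, the quantity (5.5) is thus equal to

$$-\mathbb E\big((f(X_1)-g(\mu_-))\,e^{-u^2V/2}\sin(u\mu)\big).$$

By (5.3) and the Gaussian tail of the Hölder seminorm of $X$, the event that some window $i\le j$ is blurred contributes at most $C2^{-j}$. On its complement $u\mu_-\in2\pi\mathbb Z$. So it remains to bound from below

$$I=\mathbb E\big((f(X_1)-g(\mu_-))\,T_-T_0T_+\big),$$

where

$$T_-=\prod_{i<j}1_{\{i\text{ digital}\}}e^{-u^2V_i/2},\qquad T_0=(2D_j-1)\,1_{\{j\text{ digital}\}}e^{-u^2V_j/2},$$

$$T_+=\sin\Big(\pi\sum_{i>j}2^{j-i}D_i\Big)\prod_{i>j}e^{-u^2V_i/2}.$$

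Both $T_-$ and $T_+$ lie in $[0,1]$.

Idealize the windows of index at least $j$, and denote the new expectation by $\mathbb E'$. This changes $I$ by at most $Cw_j\mathbb E'(T_-T_+)$. Let $\mathcal E$ be the intersection of the events $\mathcal E_i$ with $i\ne j$ and $\varepsilon_i>0$. By (5.4) its complement has probability at most $C\Delta_j$. Put $Q=\mathbb E'(T_-T_+1_{\mathcal E})$.

Let $S$ be the value of $\sin X^2$ at the start of window $j$, and let $O$ be the oscillation of $X^2$ on it, so that $\mathbb EO\le Cw_j$. If this window is clean, then $T_0=\operatorname{sign}(\sin U_j+\varepsilon_jS)$. Hence the conditional mean of $T_0$, given $X^2$ and the other windows, differs by at most $C(w_j+O)$ from

$$\tfrac2\pi\arcsin(\varepsilon_jS).$$

This variable is centered. Its product with $f(X_1)$ has expectation at least $c\varepsilon_j$, because $\mathbb E(\sin X_1^2\mid X^2_t)=e^{(t-1)/2}\sin X^2_t$ and the window starts after time $1/4$.

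The event $\mathcal E$ does not depend on $X^2$. On it, neither do $\mu_-$, $T_-$ and $T_+$. Splitting according to $\mathcal E$, we obtain

$$I\ge(c\varepsilon_j-Cw_j)\,Q-C(\varepsilon_j+w_j)\Delta_j. \tag{5.6}$$

Finally, suppose that all windows $i\le3j$, $i\ne j$, are clean, and that $D_{j+1}=0$ and $D_{j+2}=1$. Then $T_-=1$ and $T_+\ge c$, since $\sum_{i>3j}V_i\le8^{-j}$. Successive conditioning and (5.4) give

$$Q\ge c\exp\Big(-C\sum_{i=j_0}^{3j}w_i\Big)-C\Delta_j .$$

Together with (5.6), this proves a).

b) Condition on $g$, and replace it by its moving average over intervals of length $h=2^{-j/2}$. The new function is $(2/h)$-Lipschitz. By B$(K)$ the error changes by at most $2KNh$. Now apply a). ∎

### 5.3 The lower bounds

**1)** We first show that the exponent in Theorem 4.2 is the right one.

**Theorem 5.3** *Let $2<s\le4$ and $\kappa>2-s/2$. There are $R$ and $K$ such that, for every large $N$, some model satisfying X, G$(s,R)$ and B$(K)$ has*

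$$\mathbb E|g(Y_1)-\widehat f(Y_1)|\ge\exp(-(\log N)^\kappa)$$

*for all estimators $g$ of size $N$. In particular this holds for the IPS with $N$ particles, for every $\alpha$ and $m$.*

**Proof:** Choose $r$ and $\beta$ so that $\kappa'=3/2+\beta-r/2$ is less than $\kappa$. We have $0<\kappa'<1$ and $\sum_{i\le3j}w_i\le Cj^{\kappa'}$. Take $j=\lceil4\log_2N\rceil$ and $\varepsilon_j=1/2$, with all other biases equal to $0$. Then $\Delta_j=0$, and Lemma 5.2 gives the lower bound $c\exp(-C(\log N)^{\kappa'})-C/N$. ∎

**2)** When $s>4$ we can treat all algorithms. We use two notions.

An *evaluation algorithm* receives the exact value of $y$ and a random seed. It evaluates $a$, $b$ or their derivatives at finitely many points, chosen adaptively, and returns a number. Its rules are arbitrary measurable maps, and no bound is imposed on the number of evaluations.

A *program computing the filter* is a Turing machine for one given model. It receives a rational $\varepsilon>0$, and has access to the binary expansion of $Y_1$ and to independent fair coins. It must halt a.s., with an output whose mean distance to $\widehat f(Y_1)$ is at most $\varepsilon$. For $s<4$, Theorem 4.2 provides such a program whenever G and B hold and the coefficients are computable.

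**Theorem 5.4** *Let $s>4$. There are $R$, $K$ and $c>0$ such that the class of models with $q=1$, with a planar Brownian signal, and satisfying G$(s,R)$ and B$(K)$, has the following properties.*

a) *Every evaluation algorithm has mean error at least $c$ for $\widehat f(Y_1)$ on some model of the class.*

b) *For every sequence $\delta_N\to0$ there is one model of the class on which, for all large $N$, every estimator of size $N$ has mean error at least $\delta_N$.*

c) *There is a model of the class whose coefficients and all their derivatives are computable, but for which there is no program computing the filter.*

d) *There is a model of the class with $\mathbb P(\lambda=0)>0$.*

**Proof:** Choose $r>3+2\beta$, so that $\sum_jw_j<\infty$. Take $j_0$ large and a rational $\bar\varepsilon>0$ small. Then (5.1) holds, and $\ell_j\ge c_2:=c_1/4$, in each of two situations: when $j$ is the only biased index, and when $\sum_i\varepsilon_i\le\bar\varepsilon$.

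a) Let model $j$ have the single bias $\varepsilon_j=1/2$, and write $\mathbb E_j$ and $\widehat f_j$ for its expectation and its filter. Let $g(y)$ be the output of the algorithm on the model with no bias. We may truncate all outputs to $[-1,1]$. Since $\mathbb P(V>0)>0$, the density of $Y_1$ is positive in all our models. So $g$ is defined for almost every $y$ and almost every seed.

Model $j$ differs from the unbiased model only in window $j$ and its integer translates. A run which halts inspects finitely many windows. Hence its output on model $j$ equals $g(y)$ for all large $j$. The laws of $Y_1$ are tight and have densities bounded by $K$. The error on model $j$ is therefore

$$\mathbb E_j|g(Y_1)-\widehat f_j(Y_1)|+o(1).$$

For a fixed seed, approximate $g$ in $L^1_{\rm loc}$ by Lipschitz functions. Lemma 5.2-a shows that the lower limit of the error as $j\to\infty$ is at least $c_2/2$. Fatou's lemma gives the same bound after averaging over the seed.

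b) Choose increasing integers $N_k$ such that $\delta_N\le c_2\bar\varepsilon2^{-k-1}$ for $N\ge N_k$. Then choose increasing indices $j_k$ so large that

$$C_1w_{j_k}\le\bar\varepsilon2^{-k},\qquad CN_{k+1}2^{-j_k/2}\le c_2\bar\varepsilon2^{-k-1}.$$

Put $\varepsilon_{j_k}=\bar\varepsilon2^{-k}$ for $k\ge1$, with no other bias. For $N_k\le N\le N_{k+1}$, apply Lemma 5.2-b with $j=j_k$.

c) Let $(k(j))_{j\ge j_0}$ be a computable enumeration, without repetition, of the halting set, regarded as a set of positive integers. Put $\varepsilon_j=\bar\varepsilon2^{-k(j)}$. The terms of (5.2) are computable, and the proof of Lemma 5.1 bounds the tails of all the differentiated series explicitly. So the coefficients and their derivatives are computable.

Suppose that a program computes the filter. We may take all the constants below to be rational. Given $k$, run the program with $\varepsilon=c_2\bar\varepsilon2^{-k}/6$. By Chebyshev's inequality we can compute an integer $L$ with $\mathbb P(|Y_1|>L)\le\varepsilon$.

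Since $Y_1$ has a positive density, the program halts for Lebesgue-almost every $y$ and almost every sequence of coins. By trying all finite strings of digits and coins, we can thus find an integer $M$ with the following property: the pairs ($y$, coins) with $|y|\le L$ on which it has not halted after $M$ steps have measure at most $\varepsilon/K$.

Replace the output by $0$ on these pairs and for $|y|>L$, and truncate it to $[-1,1]$. We get an estimator with mean error at most $3\varepsilon$. It is a step function of $y$, whose size $N$ is computable from $L$ and $M$.

If $k=k(j)$, then $c_2\varepsilon_j=6\varepsilon$, and Lemma 5.2-b shows that

$$\bar\varepsilon2^{-k}<C_1w_j\qquad\text{or}\qquad3\varepsilon\le CN2^{-j/2}.$$

Either inequality gives a computable upper bound for $j$. By inspecting finitely many terms of the enumeration, we can then decide whether $k$ belongs to the halting set. This is impossible.

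d) In the unbiased model, all windows are clean with positive probability, by (5.4). On this event $b$, $\nabla_xa$ and $\nabla_xb$ vanish along the path. So (3.2) vanishes at $(u,v)=(0,1)$. ∎
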